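\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,bm,mathtools,algorithm,algpseudocode,enumerate,booktabs}

\begin{document}
\title{Block Coordinate Descent Can Localize Sensor Networks That Sum-of-Squares Relaxations Cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sensor network localization can be approached by relaxing a rank constraint or by keeping it and running a local method. Nishijima and Nakata observed that their block coordinate descent method solves an instance on which the semidefinite relaxation fails, but only from favorable initial points. We ask whether this advantage can hold for all initial points, and whether stronger relaxations remove it. We construct networks of $m$ sensors in the unit square, with bounded degree, whose least-squares objective has exactly one stationary point. From every initial point in the square, block coordinate descent converges to this point at a linear rate independent of $m$. Yet a single, arbitrarily small measurement error makes every optimal solution of the semidefinite relaxation, and of the sum-of-squares relaxations up to order $\Omega(m)$, have a root-mean-square error bounded away from zero. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time relaxation is exact on all noiseless networks of this kind. For the semidefinite relaxation alone, a separation already holds on an open set of networks with two sensors.
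\end{abstract}

\section{Preliminaries}
\subsection{Introduction}
In sensor network localization (SNL), $m$ sensors have unknown positions, some anchors have known positions $\bm a_k$, and a distance $d_e$ is measured for every $e=ij$ in a set $E=E_{\rm ss}\cup E_{\rm sa}$ of sensor--sensor and sensor--anchor pairs. We work in the plane. For a configuration $W=(\bm w_1,\dots,\bm w_m)\in\mathbb R^{2\times m}$, put $\bm w_k=\bm a_k$ at the anchors and $\bm w_e=\bm w_i-\bm w_j$. The positions are estimated by solving
\begin{equation}
\min_W\ \phi(W)\coloneqq\frac12\sum_{e\in E}\alpha_e(W)^2,\qquad \alpha_e(W)\coloneqq\|\bm w_e\|^2-d_e^2. \label{eq:phi}
\end{equation}

Problem~\eqref{eq:phi} can be written as a semidefinite programming (SDP) problem with a rank constraint, and dropping the constraint gives the SDP relaxation \cite{BY}. For exact data, So and Ye \cite{SY} showed that this relaxation determines the positions precisely when the instance is \emph{uniquely localizable}, that is, has no second solution in any dimension. This is more demanding than being \emph{locatable}, which only excludes a second solution in the plane. Nie \cite{Nie} applied to \eqref{eq:phi} a stronger relaxation from the sum-of-squares (SOS) hierarchy \cite{Las}.

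Nishijima and Nakata \cite{NN} keep the rank constraint. They introduce two copies $U,V$ of the configuration and minimize
\begin{equation*}
F(U,V;\gamma)\coloneqq\frac\gamma2\|U-V\|_F^2+\frac12\sum_{e\in E}(\bm u_e^\top\bm v_e-d_e^2)^2
\end{equation*}
by Algorithm~\ref{alg}, in which each update solves a $2\times2$ linear system. Suppose that every sensor is joined to an anchor by a path, that $U^{(0)}=V^{(0)}$, and that
\begin{equation}
\gamma>\frac12\sqrt{2\phi(U^{(0)})}\max_{1\le i\le m}\sqrt{4|E_{\rm ss}[i]|+|E_{\rm sa}[i]|}, \label{eq:gamma}
\end{equation}
where $E_{\rm ss}[i]$ and $E_{\rm sa}[i]$ are the sensors and anchors adjacent to $i$. They prove that the iterates are then bounded, and that every accumulation point is a stationary point of $F$ with $U=V$ \cite[Subsection~2.2]{NN}.

\begin{algorithm}
\caption{Block coordinate descent of \cite{NN}, without its stopping test}\label{alg}
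\begin{algorithmic}[1]
\State $(U,V)=(U^{(0)},V^{(0)})$.
\For{$p=1,2,\dots$}
\State Minimize $F(U,V;\gamma)$ over each of $\bm u_1,\dots,\bm u_m,\bm v_1,\dots,\bm v_m$ in turn.
\State $(U^{(p)},V^{(p)})=(U,V)$.
\EndFor
\end{algorithmic}
\end{algorithm}

To show what is gained by keeping the rank constraint, they run the algorithm on a two-sensor instance that is locatable but not uniquely localizable \cite[Subsection~3.1]{NN}. It finds the true positions from some initial points and misses them from others. The gain could therefore be credited to the initial point, which is information that a relaxation does not receive. This leads to our question. \emph{Can Algorithm~\ref{alg} localize a network from every initial point when the SDP relaxation fails? If so, does a stronger relaxation always catch up?}

Earlier work on the landscape of $\phi$ points in the opposite direction. Song \textit{et al.} \cite{Song} and Criscitiello \textit{et al.} \cite{CMRB} found spurious local minimizers even when all distances are known, a case in which the SDP relaxation is exact. For such complete data, the spurious minimizers disappear when the dimension is relaxed \cite{Cri,CMRB,YZ}. The closest result that we know is due to Yal\c{c}\i n \textit{et al.} \cite{Yal}, who gave sparse matrix completion problems on which the Burer--Monteiro method succeeds and the basic SDP relaxation fails. We are not aware of such a separation for SNL, or of one that holds against relaxations of growing order.

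In this paper, we answer the first question affirmatively and the second negatively. First, we construct networks on which Algorithm~\ref{alg} reaches the global minimizer to accuracy $\epsilon$ in $O(m\log(1/\epsilon))$ arithmetic operations, from any initial point in the region, while SOS relaxations of order proportional to $m$ make an error of constant size (Theorem~\ref{thm:main}). These relaxations have exponential size. With one slightly erroneous measurement, \emph{all} their optimal solutions are inaccurate, so choosing among them with a secondary objective, as in \cite{Sha}, does not help. Second, we extend the separation for exact data to every polynomial-time relaxation, assuming $\mathrm P\ne\mathrm{NP}$ (Theorem~\ref{thm:hard}). Finally, we give an open set of two-sensor networks that separates Algorithm~\ref{alg} from the SDP relaxation (Theorem~\ref{thm:two}).

Several ingredients are borrowed. Arithmetic by linkages goes back to Kempe \cite{Kem}, and encoding satisfiability by distances goes back to Saxe \cite{Saxe}. Ahmadi \cite{Ahm} used homogenized satisfiability instances and Euler's identity to decide the behavior of quartic gradient flows. The difficulty here is that $\phi$ is not homogeneous: a sensor with two admissible positions has a double-well potential, which tends to create stationary points. We overcome this by coupling two copies of a linkage at different scales, so that $\phi$ decreases when one copy is contracted twice as fast as the other.

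Section~\ref{sec:main} contains the construction and its analysis, Section~\ref{sec:two} treats the two-sensor example, and Section~\ref{sec:end} discusses limitations and open problems.

\subsection{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\bullet$ is the associated inner product. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on the size of the network.
\item $X=(\bm x_1,\dots,\bm x_m)$ is the true configuration. The root-mean-square distance (RMSD) of an estimate $\hat X$ is $\|\hat X-X\|_F/\sqrt m$. For a difference $H$ of two configurations, we put $\bm h_k=\bm 0$ at the anchors and $\bm h_e=\bm h_i-\bm h_j$.
\item A \emph{pseudo-expectation} of degree $2k$ is a linear functional $\mathcal L$ on the polynomials of degree at most $2k$ with $\mathcal L(1)=1$ that is nonnegative on squares. For $k\ge2$, the \emph{relaxation of order $k$} minimizes $\mathcal L(\phi)$ over these functionals. The relaxation of order $1$ minimizes $\frac12\sum_e\mathcal L(\alpha_e)^2$. The estimate is always $\hat X=\mathcal L(W)$. Order $1$ is equivalent to the SDP relaxation, and order $2$ is the relaxation of \cite{Nie}.
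\item For a scalar or vector $x$, let $Q(x)=\|x\|^2+\|x\|^4$ and $T(x)=\min\{\|x\|^4,1\}$. Then $T(x)\le\|x\|^2$. Because $T^{1/4}$ is subadditive, for every $\delta>0$,
\begin{equation}
T(x+y)\le8T(x)+8T(y),\quad |T(x)-T(y)|\le\delta T(x)+C_\delta T(x-y). \label{eq:T}
\end{equation}
\end{itemize}

\section{Proposed networks and analyses}\label{sec:main}
\subsection{Proposed networks}
Our aim is to construct networks with the following properties.

\begin{theorem}\label{thm:main}
There are constants $c,C,\gamma_0>0$ such that, for infinitely many $m$ and every $\sigma\in[0,c]$, there is a network as follows. Its $m$ sensors and at most $Cm$ anchors occupy distinct points of $[0,1]^2$, and every node has at most $C$ neighbors. One measured distance has an error of at most $\sigma$, and the others are exact. Moreover:
\begin{enumerate}[(i)]
\item $\phi$ has exactly one stationary point $X^*$. It is the global minimizer, and $\|X^*-X\|_F\le C\sigma$.
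\item For every $U^{(0)}=V^{(0)}\in\mathbb R^{2\times m}$ and every $\gamma$ satisfying \eqref{eq:gamma}, Algorithm~\ref{alg} converges to $(X^*,X^*)$.
\item For every $\gamma\ge\gamma_0$ and all $U^{(0)},V^{(0)}$ with columns in $[0,1]^2$,
\begin{equation*}
\frac1m\left(\|U^{(p)}-X^*\|_F^2+\|V^{(p)}-X^*\|_F^2\right)\le C\gamma\,(1+c/\gamma)^{-p}.
\end{equation*}
\item For $1\le k\le cm$, the relaxation of order $k$ has an optimal solution whose RMSD is at least $c$. If $\sigma>0$, then all of its optimal solutions have RMSD at least $c$.
\end{enumerate}
\end{theorem}

Throughout, a \emph{formula} is a conjunction of $N$ clauses, each a disjunction of literals of three distinct Boolean variables $\tau_i$. We identify a literal with the polynomial $\tau_i$ or $1-\tau_i$. A formula is \emph{far from satisfiable} if every assignment falsifies at least $\delta_0N$ clauses. We use three known facts, and fix $\delta_0>0$ small enough for the last two to hold.
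\begin{enumerate}[(F1)]
\item On any finite set one can construct, in polynomial time, a graph of degree at most $C$ in which at least $c|A|$ edges leave every set $A$ containing at most half of the vertices. Our use of these graphs follows \cite{PY}.
\item For infinitely many $N$, some formula that is far from satisfiable has a pseudo-expectation $\tilde{\mathcal L}$ in $\tau$, of degree at least $cN$, with the following property. Within that degree, $\tilde{\mathcal L}$ vanishes on all multiples of each $\tau_i^2-\tau_i$, and of $(1-l_1)(1-l_2)(1-l_3)$ for each clause $l_1\vee l_2\vee l_3$. This is the lower bound of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch} for random parity constraints, each written as four clauses.
\item It is NP-hard to distinguish satisfiable formulas from those that are far from satisfiable \cite{PCP}.
\end{enumerate}

From any formula $\Phi$, we build a network $\mathcal N(\Phi,\sigma)$. The construction involves large integers $1/\varepsilon$, $M$, $L$ and a small number $\theta>0$. They will be fixed in this order, independently of $\Phi$.

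\paragraph{Step 1: Adders.}
Introduce a symbol $\mathsf t$ and a symbol for each literal. For each clause $l_1\vee l_2\vee l_3$, introduce new symbols $\mu_0,\dots,\mu_3,\nu_1,\nu_2,\nu_3$ and the eight equations
\begin{equation}
l_i+\bar l_i=\mathsf t,\quad \mu_i+\nu_i=l_i\quad(i=1,2,3),\qquad \mu_1+\mu_2=\mu_0,\quad \mu_0+\mu_3=\mathsf t, \label{eq:adders}
\end{equation}
where $\bar l_i$ is the negated literal. We call each equation an \emph{adder}. We write it as $\mathsf a+\mathsf b=\mathsf c$ and call the three places $\mathsf a,\mathsf b,\mathsf c$ its \emph{ports}. For each symbol, put a graph from (F1) on the ports occupied by that symbol, and call its edges \emph{links}. Give each adder an integer color $\chi\in[1,C]$ so that adders joined by a link have different colors.

\paragraph{Step 2: First layer.}
For an adder of color $\chi$, place five sensors as below, and add the edges $\mathsf{oa}$, $\mathsf{ob}'$, $\mathsf{oc}$, and $\mathsf b'\mathsf b$.
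\begin{center}
\begin{tabular}{cll}
\toprule
Sensor & Position & Step $\bm s_i$\\
\midrule
$\mathsf o$ & $L(3\chi,-2)$ & \\
$\mathsf a$ & $\bm x_{\mathsf o}+(-L,\ 1/2)$ & $(1,0)$\\
$\mathsf b$ & $\bm x_{\mathsf o}+(-L,\ -2L+1/2)$ & $(1,0)$\\
$\mathsf c$ & $\bm x_{\mathsf o}+(L-1/2,\ L+1/2)$ & $(1,0)$\\
$\mathsf b'$ & $\bm x_{\mathsf o}+(1/2,\ -L)$ & $(0,1)$\\
\bottomrule
\end{tabular}
\end{center}
We call $\mathsf o$ a \emph{hub} and the other four sensors \emph{sliders}. Each slider $i$ receives $M$ \emph{near anchors} at $\bm x_i+\bm s_i/2$ and one \emph{far anchor} at $\bm x_i+\bm s_i/2+L\bm s_i^\perp$, where $\perp$ denotes rotation by a right angle. Every anchor is adjacent to one sensor only. For each link, join the sliders of its two ports.

\paragraph{Step 3: Second layer.}
Add the image of the first layer, including its steps, under the similarity $S(x,y)=\varepsilon(y,x)$. In this copy, give each slider $M\varepsilon^{-4}$ near anchors instead of $M$.

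\paragraph{Step 4: Couplers.}
For each port, let $(x,y)$ be the position of its first-layer slider. Place a sensor, called a \emph{coupler}, at $(\varepsilon y-1/2,\ y-\varepsilon/2)$, with step $(1,\varepsilon)$. Join it to the sliders of this port in both layers. Give it $M\varepsilon^{-2}$ near anchors at its own position plus $(0,(\varepsilon+\varepsilon^{-1})/2)$.

The $13$ sensors of an adder, together with their anchors, form its \emph{gadget}. Thus $m=104N$. Every anchor of a sensor $i$ lies on the perpendicular bisector of $\bm x_i$ and $\bm x_i+\bm s_i$.

\paragraph{Step 5: Normalization.}
Scale the network by a rational constant $\rho\in(0,1)$ and translate it into $[1/4,3/4]^2$. We call the result the \emph{reference network}. The sensors within a gadget are already distinct. Translate each gadget slightly so that all sensors become distinct, and then slide each anchor along its bisector so that all nodes become distinct. This can be done greedily, with rational coordinates of $O(\log N)$ bits, moving no node by more than $\theta/2$. The measured distances are the exact distances in the resulting network.

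\paragraph{Step 6: One error.}
If $\sigma>0$, choose the first-layer slider $i_0$ of a port occupied by $\mathsf t$. Move one of its anchors off the bisector, by at most $\sigma/2$, to an unoccupied point. Record as the measurement its distance from $\bm x_{i_0}+(\rho,0)$. The errors in this distance and in its square are at most $\sigma$.

\medskip
Suppose that the symbols are given real values, and let $\beta_j$ be the value at port $j$. The \emph{associated configuration} is defined as follows, before the scaling by $\rho$. The two sliders and the coupler of port $j$ move by $\beta_j$ times their steps, and the sliders $\mathsf b'$ move by $\beta_{\mathsf b}$ times their steps. The two hubs move by $(\beta_{\mathsf a},\beta_{\mathsf b})$ and by its image under $S$.

\begin{lemma}\label{lem:flip}
Let $\mathsf t$ have the value $1$. The associated configuration has zero residual on every edge between gadgets. It also has zero residual on every edge of a gadget for which $\beta_{\mathsf a},\beta_{\mathsf b},\beta_{\mathsf c}\in\{0,1\}$ and $\beta_{\mathsf a}+\beta_{\mathsf b}=\beta_{\mathsf c}$.
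\end{lemma}
\begin{proof}
The ends of an edge between gadgets move by the same vector. In the first layer of a gadget, the edge vectors of $\mathsf{oa}$, $\mathsf{ob}'$, $\mathsf{oc}$, and $\mathsf b'\mathsf b$ become
\begin{gather*}
(L,\ \beta_{\mathsf b}-\tfrac12),\qquad(\beta_{\mathsf a}-\tfrac12,\ L),\\
-L(1,1)+(\beta_{\mathsf b}-\tfrac12)(-1,1),\qquad L(1,1)+(\beta_{\mathsf b}-\tfrac12)(-1,1).
\end{gather*}
Their lengths do not depend on the Boolean values, and the same holds in the second layer. On each edge from a coupler to a slider, only one coordinate varies, and it equals $\varepsilon(\beta_j-\frac12)$ or $\beta_j-\frac12$. The anchors lie on the bisectors. Step~5 preserves all of this, and the measurement in Step~6 is exact for the moved position of $i_0$. \qed
\end{proof}

The role of the couplers is as follows. Their anchors keep their displacements close to the parabola $(y,\varepsilon y^2)$. The first layer then imposes \eqref{eq:adders} on the numbers $y$, and the second layer imposes it on their squares. If $\Phi$ is far from satisfiable, these requirements conflict for every nonzero $y$. Shrinking $y$ reduces the conflict, and for small $\varepsilon$ this gain outweighs the double wells of the sliders.

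\subsection{Analyses of the proposed networks}
In this subsection, $\Phi$ is far from satisfiable. We begin by quantifying the conflict just described.

\begin{lemma}\label{lem:gap}
For any real numbers $y_j$ indexed by the ports,
\begin{align*}
\sum_jT(y_j)\le{}&C\sum_{\rm adders}\left\{(y_{\mathsf a}+y_{\mathsf b}-y_{\mathsf c})^2+(y_{\mathsf a}^2+y_{\mathsf b}^2-y_{\mathsf c}^2)^2\right\}\\
&+C\sum_{{\rm links}\ ij}(y_i-y_j)^2.
\end{align*}
\end{lemma}
\begin{proof}
We first show that any values $\beta_j\in\{0,1\}$ at the ports satisfy
\begin{equation}
\sum_j\beta_j\le C\Bigl(\sum_{\rm adders}|\beta_{\mathsf a}+\beta_{\mathsf b}-\beta_{\mathsf c}|+\sum_{{\rm links}\ ij}|\beta_i-\beta_j|\Bigr). \label{eq:bool}
\end{equation}
Give each symbol a majority value among its ports. Call a clause \emph{clean} if its eight adders hold and its $24$ ports carry the majority values. By (F1), the number $N'$ of other clauses is bounded by the right side of \eqref{eq:bool}. If $\mathsf t$ has majority value $0$, then all ports of a clean clause are zero, so $\sum_j\beta_j\le24N'$. If it has majority value $1$, then a clean clause has some $\mu_i=1$ with $i\ge1$, and hence $l_i=1$ and $\bar l_i=0$. The majority values of the positive literals thus satisfy every clean clause. Therefore $N'\ge\delta_0N\ge\delta_0\sum_j\beta_j/24$, and \eqref{eq:bool} follows.

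Now let $\beta_j$ be the indicator of $T(y_j)>u$, and integrate \eqref{eq:bool} over $u\in(0,1)$. In each adder, name the two summands so that $|y_{\mathsf b}|\le|y_{\mathsf a}|$. We obtain
\begin{equation*}
\sum_jT(y_j)\le C\sum_{\rm adders}\bigl\{T(y_{\mathsf b})+|T(y_{\mathsf a})-T(y_{\mathsf c})|\bigr\}+C\sum_{{\rm links}\ ij}|T(y_i)-T(y_j)|.
\end{equation*}
Each port occurs in a bounded number of terms. Applying \eqref{eq:T} with small $\delta$ and absorbing the terms containing $\delta$ on the left gives
\begin{equation}
\sum_jT(y_j)\le C\sum_{\rm adders}\bigl\{T(y_{\mathsf b})+T(y_{\mathsf a}-y_{\mathsf c})\bigr\}+C\sum_{{\rm links}\ ij}(y_i-y_j)^2. \label{eq:round}
\end{equation}

For one adder, put $\zeta_1=y_{\mathsf a}+y_{\mathsf b}-y_{\mathsf c}$ and $\zeta_2=y_{\mathsf a}^2+y_{\mathsf b}^2-y_{\mathsf c}^2$. Then
\begin{equation*}
2y_{\mathsf a}y_{\mathsf b}=2\zeta_1(y_{\mathsf a}+y_{\mathsf b})-\zeta_1^2-\zeta_2.
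\end{equation*}
If $|y_{\mathsf b}|\ge4|\zeta_1|$, this implies $y_{\mathsf b}^2\le|y_{\mathsf a}y_{\mathsf b}|\le\zeta_1^2+|\zeta_2|$. Hence $y_{\mathsf b}^2\le16\zeta_1^2+|\zeta_2|$ in every case, and $T(y_{\mathsf b})\le C(\zeta_1^2+\zeta_2^2)$ because $T\le1$. By \eqref{eq:T}, the same bound holds for $T(y_{\mathsf a}-y_{\mathsf c})=T(\zeta_1-y_{\mathsf b})$. Substitution in \eqref{eq:round} completes the proof. \qed
\end{proof}

Next, we exhibit a direction in which $\phi$ increases at every configuration other than $X$. Let $D_i$ be $I_2$ in the first layer, $2I_2$ in the second layer, and $\mathrm{diag}(1,2)$ for a coupler. Put $\mathcal DH=(D_1\bm h_1,\dots,D_m\bm h_m)$. For exact data,
\begin{equation}
\begin{gathered}
\Psi(H)\coloneqq\tfrac12\nabla\phi(X+H)\bullet\mathcal DH=\sum_{e\in E}\Psi_e,\\
\Psi_e\coloneqq(2\bm x_e^\top\bm h_e+\|\bm h_e\|^2)\,(\bm x_e+\bm h_e)^\top(\mathcal DH)_e.
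\end{gathered}\label{eq:Psi}
\end{equation}

\begin{theorem}\label{thm:key}
Let $\varepsilon$ be sufficiently small, then $M$ sufficiently large, and then $L$ sufficiently large. The network obtained after Step~4, with exact data, satisfies $\Psi(H)\ge\sum_{i=1}^mQ(\bm h_i)$ for all $H\in\mathbb R^{2\times m}$.
\end{theorem}
\begin{proof}
In this proof, $c$ and $C$ do not depend on $M$ or $L$. Until $\varepsilon$ is fixed, dependence on it is shown by a subscript.

\emph{Coordinates.} Put $\bm g_i=\bm h_i$ in the first layer and $\bm g_i=S^{-1}\bm h_i$ in the second. Write $\bm g_i=(\xi_i,\eta_i)$ for the sliders $\mathsf a,\mathsf b,\mathsf c$ and $\bm g_i=(\eta_i,\xi_i)$ for $\mathsf b'$, so that $\xi_i$ is the component along the step. For a port $j$, write $\xi_j^{(1)},\xi_j^{(2)}$ for these components in the two layers, and $(y_j,\varepsilon z_j)$ for the displacement of its coupler. Put $q_j=y_j^2-z_j$. Let $\Lambda$ be the sum of the squares of the following \emph{defects}:
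\begin{itemize}
\item $\eta_i$ for each slider, and $\xi_i-\xi_j$ for each link in each layer;
\item $\xi_{\mathsf b'}-\xi_{\mathsf b}$, $\xi_{\mathsf a}+\xi_{\mathsf b}-\xi_{\mathsf c}$, and the entries of $\bm g_{\mathsf o}-(\xi_{\mathsf a},\xi_{\mathsf b})$, for each adder in each layer;
\item $y_j-\xi_j^{(1)}$ and $z_j-\xi_j^{(2)}$ for each port.
\end{itemize}

Call an edge \emph{short} if it ends at a near anchor, and \emph{long} otherwise. Every sensor has at most $C$ long edges. For a long edge, let $\bm n_e$ be the coefficient of $L$ in $\bm x_e$, so that $\|\bm n_e\|\le C$ and $\|\bm x_e-L\bm n_e\|\le C$. Put $\lambda_e=\bm n_e^\top\bm h_e$.

In the first layer, a far anchor gives $\lambda_e=\pm\eta_i$. Up to multiples of the $\eta$'s, a link gives $n_{e1}(\xi_i-\xi_j)$, where $|n_{e1}|\ge1$ by the coloring. The edges $\mathsf{oa}$, $\mathsf{ob}'$, $\mathsf{oc}$, $\mathsf b'\mathsf b$ have $\bm n_e=(1,0)$, $(0,1)$, $(-1,-1)$, $(1,1)$ and give, again up to the $\eta$'s,
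\begin{equation*}
g_{\mathsf o1}-\xi_{\mathsf a},\qquad g_{\mathsf o2}-\xi_{\mathsf b'},\qquad \xi_{\mathsf c}-g_{\mathsf o1}-g_{\mathsf o2},\qquad \xi_{\mathsf b'}-\xi_{\mathsf b}.
\end{equation*}
The second layer gives the same expressions multiplied by $\varepsilon^2$. In the position of a first-layer slider, the coefficient $(x,y)$ of $L$ has $x\ge2$ and $y\le-1$. The two long edges of a coupler have $\bm n_e=(\varepsilon y-x,0)$ and $(0,y-\varepsilon x)$. They give $y_j-\xi_j^{(1)}$ and $\varepsilon(z_j-\xi_j^{(2)})$, multiplied by numbers of modulus at least one. Consequently,
\begin{equation}
\Lambda\le C_\varepsilon\sum_{e\ {\rm long}}\lambda_e^2. \label{eq:defect}
\end{equation}

\emph{Short edges of sliders.} The short edges of a slider contribute $M\psi$ to $\Psi$ in the first layer and $2M\psi$ in the second, where $\psi=(\|\bm g\|^2-\xi)(\|\bm g\|^2-\xi/2)$. The quantity
\begin{equation*}
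\psi-\tfrac14(\xi^2+\|\bm g\|^4)=\tfrac34\|\bm g\|^4-\tfrac32\xi\|\bm g\|^2+\tfrac14\xi^2
\end{equation*}
is nonnegative if $\|\bm g\|\ge2$, and is always at least $-\frac32\|\bm g\|^4$. It is thus at least $-24T(\bm g)$. In either layer, the contribution divided by $M$ is at least
\begin{equation}
\tfrac14Q(\bm g)-\tfrac14\eta^2-48T(\bm g). \label{eq:slider}
\end{equation}

To bound the last term, apply Lemma~\ref{lem:gap} to the coordinates $y_j$. Each of $y_{\mathsf a}+y_{\mathsf b}-y_{\mathsf c}$, $z_{\mathsf a}+z_{\mathsf b}-z_{\mathsf c}$, and $y_i-y_j$ for a link is a signed sum of at most four defects. Since $y_j^2=z_j+q_j$, we get $\sum_jT(y_j)\le C(\Lambda+\sum_jq_j^2)$. Also $T(z_j)\le8T(y_j)+8q_j^2$, by \eqref{eq:T} and $T(y^2)\le T(y)$. Every $\xi_i$ differs from a $y_j$ or $z_j$ in its own gadget by at most two defects. Therefore
\begin{equation}
\sum_{\rm sliders}T(\bm g_i)\le C\Bigl(\Lambda+\sum_jq_j^2\Bigr), \label{eq:wells}
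\end{equation}
with $C$ independent of $\varepsilon$.

\emph{Short edges of couplers.} For one such edge, with $\bm h=(y,\varepsilon z)$,
\begin{equation*}
\Psi_e=\bigl(q+\varepsilon^2(z^2-z)\bigr)\bigl(q+\varepsilon^2(2z^2-z)\bigr).
\end{equation*}
If $\|\bm h\|\ge8/\varepsilon$, then $|z|\le\|\bm h\|^2/8$. Both factors are then at least $\frac34\|\bm h\|^2$, and $|q|\le\frac98\|\bm h\|^2$, so $\Psi_e\ge\frac14q^2+\frac15\|\bm h\|^4$.

If $\|\bm h\|<8/\varepsilon$, we use $\Psi_e\ge\frac12q^2-C\varepsilon^4Q(z)$ and $\|\bm h\|^4\le2Q(y)+2Q(z)$. Here $|y|,|z|\le8/\varepsilon^2$. Since either $|z|\le2|\xi^{(2)}|$ or $|z-\xi^{(2)}|\ge|z|/2$, we have
\begin{equation*}
Q(z)\le16Q(\xi^{(2)})+C_\varepsilon(z-\xi^{(2)})^2,
\end{equation*}
and likewise for $y$ and $\xi^{(1)}$. For $\varepsilon\le1/2$, both cases yield
\begin{equation}
\begin{aligned}
\Psi_e\ge{}&\tfrac14q^2+\varepsilon^4\|\bm h\|^4-C\varepsilon^4\bigl\{Q(\xi^{(1)})+Q(\xi^{(2)})\bigr\}\\
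&-C_\varepsilon\bigl\{(y-\xi^{(1)})^2+(z-\xi^{(2)})^2\bigr\}.
\end{aligned}\label{eq:coupler}
\end{equation}
A coupler has $M\varepsilon^{-2}$ short edges. Combining \eqref{eq:slider}--\eqref{eq:coupler}, we obtain
\begin{align*}
\frac1M\sum_{e\ {\rm short}}\Psi_e\ge{}&\Bigl(\frac14-C\varepsilon^2\Bigr)\sum_{\rm sliders}Q(\bm g_i)+\Bigl(\frac1{4\varepsilon^2}-C\Bigr)\sum_jq_j^2\\
&+\varepsilon^2\sum_{\rm couplers}\|\bm h_i\|^4-C_\varepsilon\Lambda.
\end{align*}
Fix $\varepsilon$ so that the first two coefficients are at least $1/8$. By the definition of the defects, the sum of $\|\bm h_i\|^2$ over hubs and couplers is at most $C(\Lambda+\sum_{\rm sliders}\xi_i^2)$. Hence
\begin{equation}
\sum_{e\ {\rm short}}\Psi_e\ge M(cP-C\Lambda),\qquad P\coloneqq\sum_{i=1}^mQ(\bm h_i)-\sum_{\rm hubs}\|\bm h_i\|^4. \label{eq:short}
\end{equation}

\emph{Long edges.} Every long edge satisfies $\bm n_e^\top(\mathcal DH)_e=\omega_e\lambda_e$ with $\omega_e\in\{1,2\}$. This is clear within a layer. At a coupler it holds because $\bm n_e$ is horizontal toward the first layer and vertical toward the second. Thus, for $e=ij$,
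\begin{equation*}
\Psi_e=(2L\lambda_e+E_1)(\omega_eL\lambda_e+E_2),\qquad E_1^2+E_2^2\le C\bigl(Q(\bm h_i)+Q(\bm h_j)\bigr),
\end{equation*}
and so
\begin{equation}
\Psi_e\ge L^2\lambda_e^2-C\bigl(Q(\bm h_i)+Q(\bm h_j)\bigr). \label{eq:long}
\end{equation}

We use \eqref{eq:long} except at the hubs, whose fourth powers are missing from $P$. For the three edges leaving a hub $\mathsf o$, let $\bm\ell=(\bm x_e^\top\bm h_e)_e$ and $\bm\ell'=(\|\bm h_e\|^2)_e$. Their total contribution is once or twice
\begin{equation*}
\Psi_{\mathsf o}\coloneqq2\|\bm\ell\|^2+3\bm\ell^\top\bm\ell'+\|\bm\ell'\|^2.
\end{equation*}
Let $G$ be the largest of the norms $\|\bm h_j\|$ of the three neighbors. Suppose that $L\ge K$ and $\|\bm h_{\mathsf o}\|>KG$, for a constant $K\ge1$. Then $\bm\ell'/\|\bm h_{\mathsf o}\|^2$ is within $C/K$ of $(1,1,1)$, and $\bm\ell/(L\|\bm h_{\mathsf o}\|)$ is within $C/K$ of $(\bm n_e^\top\bm h_{\mathsf o}/\|\bm h_{\mathsf o}\|)_e$. The three vectors $\bm n_e$ span the plane and sum to zero, so the last vector has norm at least $c$ and is orthogonal to $(1,1,1)$. For a sufficiently large $K$, it follows that $3|\bm\ell^\top\bm\ell'|\le\|\bm\ell\|\|\bm\ell'\|$ and
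\begin{equation*}
\Psi_{\mathsf o}\ge\|\bm\ell\|^2+\tfrac34\|\bm\ell'\|^2\ge\|\bm\ell\|^2+\|\bm h_{\mathsf o}\|^4.
\end{equation*}
If instead $\|\bm h_{\mathsf o}\|\le KG$, then $\Psi_{\mathsf o}\ge\|\bm\ell\|^2-\frac54\|\bm\ell'\|^2\ge\|\bm\ell\|^2+\|\bm h_{\mathsf o}\|^4-CG^4$. In both cases,
\begin{equation}
\Psi_{\mathsf o}\ge\frac{L^2}2\sum_{e\ni\mathsf o}\lambda_e^2+\|\bm h_{\mathsf o}\|^4-C\bigl(\|\bm h_{\mathsf o}\|^2+Q(G)\bigr). \label{eq:hub}
\end{equation}

Finally, \eqref{eq:defect} and \eqref{eq:short}--\eqref{eq:hub} give
\begin{equation*}
\Psi(H)\ge(cM-C)P+\sum_{\rm hubs}\|\bm h_i\|^4+(cL^2-CM)\Lambda.
\end{equation*}
It suffices to choose $M$ with $cM-C\ge1$, and then $L\ge K$ with $cL^2\ge CM$. \qed
\end{proof}

From now on, constants may depend on $\varepsilon$, $M$, and $L$. By homogeneity, the reference network satisfies $\Psi(H)\ge2\kappa\sum_iQ(\bm h_i)$ with $\kappa=\rho^2/2$. This inequality survives small perturbations.

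\begin{lemma}\label{lem:stable}
There is a constant $\theta\in(0,1/4)$ with the following property. Consider any instance on the graph of the reference network, with objective $\phi'$ and a stationary point $X'$. Suppose that the anchors and the columns of $X'$ are within $\theta$ of their reference positions, and that all residuals at $X'$ have modulus at most $\theta$. Then
\begin{equation*}
\tfrac12\nabla\phi'(X'+H)\bullet\mathcal DH\ge\kappa\sum_iQ(\bm h_i)\quad\text{for all }H.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\alpha_e'$ be the residual at $X'$. The edge $e=ij$ contributes
\begin{equation*}
\bigl(\alpha_e'+2(\bm x_e')^\top\bm h_e+\|\bm h_e\|^2\bigr)(\bm x_e'+\bm h_e)^\top(\mathcal DH)_e.
\end{equation*}
The terms linear in $H$ sum to zero by stationarity. The rest differs from the reference value of $\Psi_e$ in \eqref{eq:Psi} by quadratic and cubic terms of modulus at most $C\theta(Q(\bm h_i)+Q(\bm h_j))$. The degrees are bounded, so a sufficiently small $\theta$ works. \qed
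\end{proof}

We now prove the four parts of Theorem~\ref{thm:main} for $\mathcal N(\Phi,\sigma)$. Only the last part requires the special formulas of (F2).

\begin{proof}[of Theorem~\ref{thm:main}(i) and (ii)]
First apply Lemma~\ref{lem:stable} at $X$, with the erroneous measurement replaced by its exact value. Restoring the error changes the term of one edge, so
\begin{equation*}
\tfrac12\nabla\phi(X+H)\bullet\mathcal DH\ge\kappa\sum_iQ(\bm h_i)-C\sigma\sqrt{Q(\bm h_{i_0})}.
\end{equation*}
Every sensor is joined to an anchor by a path. Thus $\phi$ is coercive and has a global minimizer $X^*$, and the inequality shows that $\|X^*-X\|_F\le C\sigma$. The residuals at $X^*$ have modulus at most $\sigma$, because $\phi(X^*)\le\phi(X)\le\sigma^2/2$. For $\sigma\le c$, we may therefore apply Lemma~\ref{lem:stable} at $X^*$:
\begin{equation}
\nabla\phi(X^*+H)\bullet\mathcal DH\ge2\kappa\|H\|_F^2\quad\text{for all }H. \label{eq:star}
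\end{equation}
This proves (i). Under \eqref{eq:gamma}, the result of \cite{NN} quoted above shows that the iterates are bounded and accumulate only at points $(W,W)$ with $\nabla\phi(W)=\nabla_UF+\nabla_VF=\bm O$. Part (ii) follows from (i). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(iii)]
We first bound every column of the iterates. Let $B_i=10$ for hubs and $B_i=5$ for other sensors. Put $\mathcal B=\{W\mid\|\bm w_i\|\le B_i\text{ for all }i\}$ and
\begin{equation*}
\bm f_i(W)=\sum_{j:\,ij\in E}\alpha_{ij}(W)(\bm w_i-\bm w_j).
\end{equation*}
We claim that
\begin{equation}
W\in\mathcal B,\quad\|\bm w_i\|\ge B_i-1\quad\Longrightarrow\quad\bm f_i(W)^\top\bm w_i\ge1. \label{eq:inward}
\end{equation}
Since $d_{ij}^2\le2$, a neighbor with $\|\bm w_j\|\le\|\bm w_i\|-2$ contributes at least $16$. This covers every anchor and every neighbor of a hub. Any other sensor has at least $M$ anchors, while the number of its sensor neighbors and their contributions are bounded independently of $M$ and $L$. Thus \eqref{eq:inward} holds if $M$ was chosen large enough.

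The optimality condition for the updated column $\bm u_i^+$ can be written as
\begin{equation}
\Bigl(\gamma I_2+\sum_j\bm v_{ij}\bm v_{ij}^\top\Bigr)(\bm u_i^+-\bm v_i)=-\bm f_i(V)-\sum_j\bm v_{ij}\bm v_{ij}^\top(\bm v_j-\bm u_j), \label{eq:update}
\end{equation}
where $j$ runs over the neighbors of $i$. Updates of $V$ are symmetric. Whenever $U,V\in\mathcal B$, we get $\|\bm u_i^+-\bm v_i\|\le C/\gamma$. For large $\gamma$, the first $m$ updates therefore stay in $\mathcal B$. After them, $\max_j\|\bm u_j-\bm v_j\|\le C/\gamma$ holds for as long as the iterates remain in $\mathcal B$, and \eqref{eq:update} gives
\begin{equation*}
\|\bm u_i^+-\bm v_i+\bm f_i(V)/\gamma\|\le C/\gamma^2.
\end{equation*}
If $\|\bm v_i\|\le B_i-1$, then $\|\bm u_i^+\|\le B_i$. Otherwise \eqref{eq:inward} gives $\|\bm u_i^+\|^2\le\|\bm v_i\|^2-2/\gamma+C/\gamma^2\le B_i^2$. By induction, all intermediate iterates lie in $\mathcal B\times\mathcal B$ once $\gamma\ge\gamma_0$.

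On this set, write $W=(U+V)/2=X^*+H$, $R=(U-V)/2$, and $\mathcal E=\|H\|_F^2+\gamma\|R\|_F^2$. Then
\begin{equation*}
F=\phi(W)+2\gamma\|R\|_F^2+J,\qquad J=\sum_e\Bigl(\tfrac12\|\bm r_e\|^4-\alpha_e(W)\|\bm r_e\|^2\Bigr).
\end{equation*}
Columns and degrees are bounded. Hence $J$ and its derivative in the direction $(\mathcal DH,R)$ both have modulus at most $C\|R\|_F^2$, and $\phi(W)-\phi(X^*)\le C\|H\|_F^2$. Integrating \eqref{eq:star} along $X^*+e^{-u\mathcal D}H$ for $u\ge0$ gives $\phi(W)-\phi(X^*)\ge\frac\kappa2\|H\|_F^2$. By \eqref{eq:star}, the derivative of $F$ in the direction $(\mathcal DH,R)$ is at least $2\kappa\|H\|_F^2+(4\gamma-C)\|R\|_F^2$, and this direction has norm at most $C\sqrt{\mathcal E}$. After increasing $\gamma_0$, we conclude that
\begin{equation}
c\,\mathcal E\le F-\phi(X^*)\le C\,\mathcal E,\qquad\|\nabla F\|_F^2\ge c\,\mathcal E. \label{eq:PL}
\end{equation}

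The remainder is the usual error-bound argument \cite{LT}. Let $F_p$ be the value after sweep $p$, and let $\Delta_p$ be the Frobenius norm of the change in $(U,V)$ during that sweep. Each subproblem is $\gamma$-strongly convex, so $F_{p-1}-F_p\ge\gamma\Delta_p^2/2$. Each partial gradient vanishes just after its column is updated, depends on at most $C$ columns, and is $C\gamma$-Lipschitz on $\mathcal B\times\mathcal B$. Thus $\|\nabla F(U^{(p)},V^{(p)};\gamma)\|_F\le C\gamma\Delta_p$. Together with \eqref{eq:PL}, these bounds give
\begin{equation*}
F_{p-1}-F_p\ge(c/\gamma)\bigl(F_p-\phi(X^*)\bigr).
\end{equation*}
Initially $\mathcal E\le C\gamma m$, and always $\|U-X^*\|_F^2+\|V-X^*\|_F^2\le2\mathcal E$. Part (iii) now follows from \eqref{eq:PL}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}(iv)]
Take $\Phi$ and $\tilde{\mathcal L}$ from (F2). Give the symbols the polynomial values $\mathsf t=1$,
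\begin{equation*}
\mu_1=l_1,\qquad\mu_2=(1-l_1)l_2,\qquad\mu_3=(1-l_1)(1-l_2)l_3,
\end{equation*}
$\mu_0=\mu_1+\mu_2$, and $\nu_i=l_i-\mu_i$. At each Boolean assignment satisfying a clause, these values are Boolean and satisfy its equations \eqref{eq:adders}. The associated configuration $W(\tau)$ has degree at most three.

By Lemma~\ref{lem:flip}, $\alpha_e(W(\tau))$ is either zero or a polynomial in the variables of one clause that vanishes at its seven satisfying assignments. Modulo the polynomials $\tau_i^2-\tau_i$, it is therefore a constant multiple of $(1-l_1)(1-l_2)(1-l_3)$. For $k\le cm$, the rule $\mathcal L(\pi)=\tilde{\mathcal L}(\pi(W(\tau)))$ defines a pseudo-expectation of degree $2k$ that vanishes on all multiples of the residuals within that degree. It attains the value zero and is optimal. It estimates each of the $4N$ first-layer sliders of $\mathsf t$ at $\bm x_i+(\rho,0)$, so its RMSD is at least $\rho/\sqrt{26}$.

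Now let $\sigma>0$, and let $\mathcal L$ be any optimal solution. Its value is zero, so $\mathcal L(\alpha_e)=0$ for all $e$. Say that a node $j$ is \emph{pinned} at $\bm b$ if $\mathcal L(\|\bm w_j-\bm b\|^2)=0$. By the Cauchy--Schwarz inequality, this implies $\mathcal L(\bm w_j)=\bm b$ and $\mathcal L(\|\bm w_i-\bm w_j\|^2)=\mathcal L(\|\bm w_i-\bm b\|^2)$. Suppose that three neighbors of $i$ are pinned at noncollinear points, and that a point $\bm b'$ has the measured distances from them. The affine function
\begin{equation*}
\bm b\longmapsto\mathcal L(\|\bm w_i-\bm b\|^2)-\|\bm b'-\bm b\|^2
\end{equation*}
vanishes at those three points, and hence at $\bm b'$. Thus $i$ is pinned at $\bm b'$.

The moved anchor and two other anchors pin $i_0$ at $\bm x_{i_0}+(\rho,0)$. If a first-layer slider $j$ is pinned at $\bm x_j+(\rho,0)$ and is linked to $i$, then this point is off the vertical bisector of $i$, by the coloring. Together with two anchors of $i$, it pins $i$ at $\bm x_i+(\rho,0)$. The links of $\mathsf t$ form a connected graph, so all $4N$ sliders are pinned in this way. The RMSD is again at least $\rho/\sqrt{26}$. \qed
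\end{proof}

\subsection{Relationship to other relaxations}
The separation is not peculiar to the SOS hierarchy. An \emph{enclosure procedure} takes an instance with rational anchors and squared distances. For each sensor, it returns an interval containing the first coordinate of that sensor in every exact solution. Any relaxation over which linear functions can be optimized in polynomial time gives a polynomial-time enclosure procedure. When the relaxation determines the positions, the intervals are no longer than the chosen numerical tolerance.

\begin{theorem}\label{thm:hard}
Suppose that $\mathrm P\ne\mathrm{NP}$. For every polynomial-time enclosure procedure, there are infinitely many networks with exact data that satisfy Theorem~\ref{thm:main}(i)--(iii) with $X^*=X$, and on which at least $m/26$ of the returned intervals have length at least $\rho$.
\end{theorem}
\begin{proof}
The network $\mathcal N(\Phi,0)$ is computable from $\Phi$ in polynomial time. If $\tau$ satisfies $\Phi$, then both $X$ and $W(\tau)$ are exact solutions, by Lemma~\ref{lem:flip}. All $4N=m/26$ first-layer sliders of $\mathsf t$ then receive intervals of length at least $\rho$. Suppose that, for all but finitely many formulas that are far from satisfiable, one of these intervals were shorter. This would solve the problem in (F3) in polynomial time. Hence infinitely many such formulas have all these intervals of length at least $\rho$, and their networks satisfy (i)--(iii). \qed
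\end{proof}

This does not conflict with the speed of Algorithm~\ref{alg}. An exact relaxation both finds a solution and proves that there is no other, whereas the algorithm only has to find it.

\section{An example with two sensors}\label{sec:two}
The networks above are large and specially arranged. We now show that the SDP relaxation alone can be outperformed with two sensors and five measurements, as many as in the experiment of \cite{NN}, and with generic positions. Let $\bm x_1=(0,0)$ and $\bm x_2=(16,0)$. Join the sensors to each other, sensor~1 to the anchors $(1,\pm16)$, and sensor~2 to the anchors $(24,\pm16)$.

\begin{theorem}\label{thm:two}
Consider this network, or any sufficiently small perturbation of its six nodes, with exact data. It is not uniquely localizable, but $X$ is the only stationary point of $\phi$. Thus, under \eqref{eq:gamma}, Algorithm~\ref{alg} converges to $(X,X)$ from every $U^{(0)}=V^{(0)}$.
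\end{theorem}
\begin{proof}
Take a random configuration with means $(1,0)$ and $(50/3,0)$, whose second coordinates are zero and whose first coordinates have covariance
\begin{equation*}
\begin{pmatrix}1&1/3\\1/3&92/9\end{pmatrix}\succ\bm O.
\end{equation*}
Its expected squared distances are $256$, $257$, and $320$, as measured. It therefore gives a positive definite solution of the SDP relaxation. The five distance constraints are linearly independent, so such a solution persists under small perturbations. By \cite{SY}, these networks are not uniquely localizable.

Next, write $\bm h_i=(t_i,\eta_i)$, $t_3=t_1-t_2$, and $\psi_b(t)=t^2(t-b)(t-2b)$. We have
\begin{equation*}
2b^2t^2-3bt(t^2+\eta^2)+(t^2+\eta^2)^2\ge\psi_b(t)-\tfrac98b^2\eta^2.
\end{equation*}
Expanding \eqref{eq:Psi} with $\mathcal D$ equal to the identity therefore gives
\begin{equation*}
\Psi(H)\ge\Psi_0+304(\eta_1^2+\eta_2^2),\qquad\Psi_0\coloneqq2\psi_1(t_1)+2\psi_8(t_2)+\psi_{16}(t_3).
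\end{equation*}
The value $\psi_b(t)$ is positive unless $t=0$ or $t\in[b,2b]$. It is always at least $\max\{-t^4/8,-b^2t^2/4\}$, and it is at least $t^4+2b^2t^2$ for $t\le0$. Also $\psi_1\ge-1$, and $\psi_1(t)\ge\frac59t^4$ for $t\ge6$. We check that $\Psi_0>0$ for $(t_1,t_2)\ne(0,0)$.
\begin{enumerate}[(a)]
\item Let $t_2\in[8,16]$. If $t_3\le-t_2/4$, then $\Psi_0\ge-2-32t_2^2+512t_3^2+t_3^4>0$. Otherwise $t_1>3t_2/4\ge6$ and $t_1>t_3$, so $\Psi_0\ge(\frac{10}9-\frac{64}{81}-\frac18)t_1^4>0$.
\item Let $t_2\notin[8,16]$ and $t_3\in[16,32]$. If $t_2\le-t_3/2$, then $\Psi_0\ge-2+256t_2^2+2t_2^4-t_3^4/8>0$. Otherwise $t_1>8$, and with $u=\max\{-t_2,0\}$ we have $\Psi_0\ge\frac{10}9t_1^4+2u^4-(t_1+u)^4/8>0$.
\item In the remaining case, only $t_1\in[1,2]$ needs attention. One of $t_2,t_3$ then lies in $(-\infty,-\frac12]\cup[\frac12,\frac52]$, where both $\psi_8$ and $\psi_{16}$ exceed $2$.
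\end{enumerate}
Hence $\Psi(H)>0$ for all $H\ne\bm O$, and $X$ is the only stationary point.

Write $\Psi=\Psi_2+\Psi_3+\Psi_4$ as a sum of homogeneous parts. Both $\Psi_2$ and $\Psi_4$ are positive definite, so the positivity of $\Psi$ is equivalent to $\Psi_3^2<4\Psi_2\Psi_4$ on the unit sphere. By compactness, this persists under small perturbations. Convergence follows as in Theorem~\ref{thm:main}(ii). \qed
\end{proof}

\section{Conclusion}\label{sec:end}
We showed that the benefit of keeping the rank constraint in SNL need not come from a good initial point. On the networks constructed here, the block coordinate descent method of Nishijima and Nakata converges from every initial point in the region at a rate independent of the number of sensors. On the same networks, SOS relaxations of linear order make a constant error. Unless $\mathrm P=\mathrm{NP}$, no other polynomial-time relaxation closes the gap.

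Three problems remain. First, our networks contain expanders and do not follow a radio-range model, so we do not know how large the gap can be when all nearby pairs are measured. Second, Theorem~\ref{thm:two} holds on an open set of positions, whereas Theorem~\ref{thm:main} uses exact alignments. A separation from high orders for generic positions and exact data is open. Finally, we did not optimize the constants: the degree bound is very large and the error $\rho/\sqrt{26}$ is very small. It would be useful to know the smallest network that separates Algorithm~\ref{alg} from the relaxation of order two.

\begin{thebibliography}{99}
\bibitem{Ahm} Ahmadi, A.A.: On the difficulty of deciding asymptotic stability of cubic homogeneous vector fields. In: Proc. American Control Conference (2012)
\bibitem{PCP} Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM \textbf{45}, 501--555 (1998)
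\bibitem{BY} Biswas, P., Ye, Y.: Semidefinite programming for ad hoc wireless sensor network localization. In: Proc. IPSN (2004)
\bibitem{Cri} Criscitiello, C.: Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799 (2026)
\bibitem{CMRB} Criscitiello, C., McRae, A.D., Rebjock, Q., Boumal, N.: Sensor network localization has a benign landscape after low-dimensional relaxation. Math. Program. (2026). arXiv:2507.15662
\bibitem{Gri} Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci. \textbf{259}, 613--622 (2001)
\bibitem{Kem} Kempe, A.B.: On a general method of describing plane curves of the $n$th degree by linkwork. Proc. London Math. Soc. \textbf{7}, 213--216 (1876)
\bibitem{Las} Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. \textbf{11}, 796--817 (2001)
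\bibitem{LT} Luo, Z.-Q., Tseng, P.: Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res. \textbf{46}, 157--178 (1993)
\bibitem{Nie} Nie, J.: Sum of squares method for sensor network localization. Comput. Optim. Appl. \textbf{43}, 151--179 (2009)
\bibitem{NN} Nishijima, M., Nakata, K.: A block coordinate descent method for sensor network localization. Optim. Lett., doi:10.1007/s11590-021-01762-9. arXiv:2010.01287
\bibitem{PY} Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. J. Comput. System Sci. \textbf{43}, 425--440 (1991)
\bibitem{Saxe} Saxe, J.B.: Embeddability of weighted graphs in $k$-space is strongly NP-hard. In: Proc. 17th Allerton Conference (1979)
\bibitem{Sch} Schoenebeck, G.: Linear level Lasserre lower bounds for certain $k$-CSPs. In: Proc. FOCS (2008)
\bibitem{Sha} Shamsi, D., Taheri, N., Zhu, Z., Ye, Y.: Conditions for correct sensor network localization using SDP relaxation. arXiv:1010.2262
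\bibitem{SY} So, A.M.-C., Ye, Y.: Theory of semidefinite programming for sensor network localization. Math. Program. \textbf{109}, 367--384 (2007)
\bibitem{Song} Song, M., Gon\c{c}alves, D., Jung, W.L., Lavor, C., Mucherino, A., Wolkowicz, H.: On the local and global minimizers of the smooth stress function in Euclidean distance matrix problems. Linear Algebra Appl. \textbf{727}, 234--267 (2025)
\bibitem{Yal} Yal\c{c}\i n, B., Ma, Z., Lavaei, J., Sojoudi, S.: Semidefinite programming versus Burer--Monteiro factorization for matrix sensing. In: Proc. AAAI (2023)
\bibitem{YZ} Yan, L., Zhao, H.: One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531 (2026)
\end{thebibliography}
\end{document}
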